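\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ab}{\triangleright}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Cl}{\mathit{Cl}}

\title{Control Complexity of Schulze Voting with Few Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schulze voting resists many types of electoral control, but the reductions of
Menton and Singh use an unbounded number of voters. For every fixed number of
voters, we determine the complexity of the six types of constructive control by
adding or partitioning candidates, in both winner models. Each of these twelve
problems is in P below a threshold and NP-complete from that threshold on, and
the thresholds range from three to six. For voter control we instead bound the
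number $k$ of voters that the chair adds, deletes, or places in the smaller part
of a partition. With parameter $k$, all eight types of voter control are
equivalent to the directed minimum label path problem, and so are W[SAT]-hard.
Throughout, votes are unweighted strict rankings.
\end{abstract}

\section{Preliminaries}

\subsection{Schulze Voting}

Schulze voting~\cite{Sch11} compares candidates through chains of pairwise
contests. An election has a candidate set $C$ and a list $V$ of $n\ge1$ strict
rankings of $C$. The \emph{margin} $M(x,y)$ is the number of voters ranking $x$
over $y$ minus the number ranking $y$ over $x$. All margins have the parity of
$n$. We say that $x$ \emph{beats} $y$ if $M(x,y)>0$, and \emph{dominates} $y$ if
$M(x,y)=n$.

The strength of a path is its smallest margin, and $P(x,y)$ is the largest
strength of a path from $x$ to $y$. Candidate $x$ \emph{defeats} $y$ if
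$P(x,y)>P(y,x)$, and the winners are the undefeated candidates. Defeat is
transitive~\cite{Sch11}. Hence there is a winner, and a candidate is the unique
winner exactly when it defeats all others. A candidate \emph{wins $S$} if it is
a winner of the election restricted to $S\subseteq C$.

Let $G_w[S]$ be the digraph on $S$ whose arcs are the pairs of margin at least
$w$. A \emph{source component} of a digraph is a strong component that no arc
enters from outside. We use the following familiar description of the winners.

\begin{lemma}\label{levels}
A candidate $p$ wins $S$ if and only if it lies in a source component of
$G_w[S]$ for every $w\ge1$.
\end{lemma}

\begin{proof}
Candidate $x$ defeats $p$ exactly when, for some integer $w$, $x$ reaches $p$ in
$G_w[S]$ and $p$ does not reach $x$. If this holds with $w\le0$, then
$M(p,x)<0$, and it also holds with $w=1$.
\end{proof}

In particular an unbeaten candidate wins, a dominated candidate does not, and a
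Condorcet winner (one who beats all others) wins uniquely. For $n\le2$ the
winners are just the undominated candidates.

Call an arc \emph{heavy} if its margin is at least 2, and write $H[S]=G_2[S]$.
For odd $n$, let $\Top(S)$ be the source component of the tournament $G_1[S]$.
It consists of the candidates that reach all of $S$ in this tournament, and each
of its members beats each nonmember. For even $n$ we put $\Top(S)=S$. In either
case, a candidate of $S$ that beats a member of $\Top(S)$ is itself a member.

\begin{lemma}\label{few}
Let $2\le n\le5$ and $p\in S$.
\begin{enumerate}
\item[(a)] $p$ wins $S$ if and only if it lies in $\Top(S)$, lies in a source
component of $H[S]$, and is undominated in $S$.
\item[(b)] If a source component of $H[S]$ meets $\Top(S)$, then each of its
members wins $S$ or is dominated by a member that does.
\item[(c)] $p$ wins $S$ uniquely if and only if it lies in $\Top(S)$, no arc of
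$H[S]$ enters it, and it reaches all of $\Top(S)$ in $H[S]$.
\end{enumerate}
For $n\le3$, every unique winner is a Condorcet winner.
\end{lemma}

\begin{proof}
By parity, each $G_w[S]$ with $w\ge1$ that has an arc is the majority tournament
(for odd $n$), or $H[S]$, or the domination order. So (a) is
Lemma~\ref{levels}. A component as in (b) lies inside $\Top(S)$ and contains
all dominators in $S$ of its members. Taking a maximal dominator proves (b).

If $p$ wins uniquely, then by (b) it dominates the rest of its component. No
member of that component beats $p$, so the component is $\{p\}$. Each member of
$\Top(S)$ is reachable from a source component of $H[S]$. That component lies in
$\Top(S)$, so by (b) it is $\{p\}$. This proves one direction of (c), and the
other follows from (a). For $n\in\{2,3\}$ heavy arcs are dominations, so a
unique winner dominates the rest of $\Top(S)$ and beats everyone. The case $n=1$
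is immediate.
\end{proof}

\subsection{Building Elections with Few Voters}

We describe votes two at a time, using partial orders. For orders $A$ and $B$ on
disjoint sets, $A\ab B$ places all of $A$ above all of $B$, while $A+B$ leaves
the two sets incomparable. We read $\ab$ and $+$ with the precedence of product
and sum, and $\sum$ is an iterated $+$. A set of candidates stands for an
antichain. Candidates that an expression does not mention are incomparable with
all others.

Each such order is \emph{realized} by two votes that agree with it on comparable
pairs and disagree with each other on all other pairs. Indeed, if
$(\alpha,\alpha')$ realizes $A$ and $(\beta,\beta')$ realizes $B$, then
$(\alpha\beta,\alpha'\beta')$ realizes $A\ab B$ and
$(\alpha\beta,\beta'\alpha')$ realizes $A+B$. So an order costs two voters, and
it contributes $2$, $-2$, or $0$ to $M(x,y)$ according as $x$ is above, below,
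or incomparable with $y$. This device goes back to Dushnik and
Miller~\cite{DM41}. Bachmeier et al.~\cite{Bac19} use it systematically, with
one more vote for odd electorates, to prove hardness for constant numbers of
voters. A set appearing in a single vote is listed in any fixed order.

Adding two opposite votes changes no margin. Thus hardness of candidate control
for $n$ voters carries over to $n+2$ voters, and an algorithm for $n+2$ voters
also handles $n$ voters.

\subsubsection{Example Election}

The orders $a\ab b+c\ab d$ and $b\ab c+d\ab a$ give the votes $abcd$, $cdab$,
$bcda$, and $dabc$. The heavy arcs form the cycle $a\to b\to c\to d\to a$, and
all four candidates win. After adding the vote $abcd$, the arc $d\to a$ has
margin 1 and $a$ wins uniquely. In general, adding one vote to an even
electorate creates no heavy arc and reverses no arc of positive margin. It
orients the tied pairs, and an arc of margin 2 stays heavy exactly when the new
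vote agrees with it.

\subsection{Control}

In a control problem a chair changes the structure of an election. The goal is
\emph{constructive} if a candidate $p$ is to win~\cite{BTT92}, and
\emph{destructive} if this is to be prevented~\cite{HHR07}. In the questions
below, ``win'' means being a winner in the nonunique-winner model, and being the
only winner in the unique-winner model. Parts of a partition may be empty. All
winners of a subelection advance under the ties-promote rule (TP), and only a
unique winner advances under the ties-eliminate rule (TE).

\paragraph{Control by Adding Candidates}
\begin{description}
\item[Given] Registered candidates $C$ with $p\in C$, unregistered candidates
$D$, votes over $C\cup D$, and a limit $k$. The \emph{unlimited} version has
$k=|D|$.
\item[Question] Does $p$ win $C\cup D'$ for some $D'\subseteq D$ with
$|D'|\le k$?
\end{description}

\paragraph{Control by Partition and Runoff Partition of Candidates}
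\begin{description}
\item[Given] An election $(C,V)$ and $p\in C$.
\item[Question (Partition)] Can $C$ be split into $C_1,C_2$ so that $p$ wins the
final consisting of $C_2$ and the candidates advancing from $C_1$?
\item[Question (Runoff Partition)] Can $C$ be split so that $p$ wins the final
consisting of the candidates advancing from $C_1$ and those advancing from
$C_2$?
\end{description}

\paragraph{Control by Adding, Deleting, or Partitioning Voters, with a Bound}
\begin{description}
\item[Given] An election $(C,V)$, $p\in C$, a parameter $k$, and in the adding
case a list of unregistered votes.
\item[Question (Adding, Deleting)] Can the goal be achieved by adding,
respectively deleting, at most $k$ votes?
\item[Question (Partition)] Can $V$ be split into $V_1,V_2$ with $|V_2|\le k$ so
that the goal is achieved in the final, where all of $V$ votes on the candidates
advancing from $(C,V_1)$ or $(C,V_2)$? (With no voters, all candidates tie.)
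\end{description}
The standard partition problem has no bound on $|V_2|$. We introduce one in
order to measure the size of the chair's action.

\section{Results}

Parkes and Xia~\cite{PX12} began the study of control in Schulze elections.
Menton and Singh~\cite{MS12} extended it to a table with fifteen NP-hard cases:
seven types of constructive candidate control and all eight types of voter
control. Maushagen et al.~\cite{Mau24} repaired the reduction for deleting
candidates, which is the one case among the fifteen that we do not treat.
Hemaspaandra, Lavaee, and Menton~\cite{HLM16} proved fixed-parameter
tractability in the number of candidates. Candidate control with few voters was
studied for other systems by Chen et al.~\cite{CFNT17}. For Schulze voting, the
closest work on few voters is that of Cechl\'arov\'a et al.~\cite{CRSS26}, which
concerns the choice of party nominees. Our results are as follows.

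\begin{itemize}
\item For six types of constructive candidate control we find the exact number
of voters at which hardness begins.
\item For all eight types of voter control we characterize the complexity with
parameter $k$. They are W[SAT]-hard, and so W[$t$]-hard for every $t$
(Theorem~\ref{voters}). Bounds of W[1]- and W[2]-hardness are known for related
problems under Condorcet voting~\cite{LFZL09}, and we know of no published bound
above W[2] for Schulze voting.
\end{itemize}

\begin{theorem}\label{main}
Take any problem in Table~\ref{tab}, with entry $n_0$, and restrict it to
Schulze elections with exactly $n$ voters. It is in P if $1\le n<n_0$, and it is
NP-complete if $n\ge n_0$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c||c|c|}
\hline
Constructive control by & Ties & Nonunique winner & Unique winner\\
\hline\hline
Adding Candidates & & 4 & 4\\ \hline
Adding Candidates (unlimited) & & 5 & 6\\ \hline
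Partition of Candidates & TE & 4 & 5\\
 & TP & 4 & 4\\ \hline
Runoff Partition of Candidates & TE & 5 & 5\\
 & TP & 3 & 4\\ \hline
\end{tabular}
\caption{\label{tab}The number of voters from which control of Schulze voting is
NP-complete.}
\end{table}

All these problems are in NP, and it suffices to prove hardness for $n_0$ and
$n_0+1$ voters. Theorem~\ref{main} therefore follows from
Theorems~\ref{addhard}--\ref{tpeasy}. We take from~\cite{MS12} the idea of
letting two complementary literals complete a harmful path, but we do not rely
on the reductions there. This matters for partition with ties eliminated. In the
construction printed in~\cite{MS12}, the candidates called $c'$ and $a'$ are both
unbeaten once $p$ and $a$ receive a bye, so $p$ can win whatever the formula is.

Most of our reductions start from satisfiability of CNF formulas in which each
clause is all positive or all negative, which is NP-complete~\cite{GJ79}. Let
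$X$ be the set of variables, $\bar X$ their negations, and
$\Cl=\{c_1,\dots,c_m\}$ the clauses, with the positive ones first. By appending
a clause on a new variable, we assume that $c_m$ is a single negative literal
and that $m,|X|\ge2$. An \emph{occurrence} is a pair $(\ell,c)$ with
$\ell\in c$. When each occurrence has a candidate $t_{\ell,c}$, we write $T$,
$T_\ell$, and $T_c$ for all these candidates, those of the literal $\ell$, and
those of the clause $c$.

Two reductions use a \emph{ladder}, in the spirit of paths avoiding forbidden
pairs~\cite{GMO76}. Each occurrence $o$ has candidates $u_o$ and $w_o$, and those
of clause $c_j$ form the sets $U_j$ and $W_j$. For two further candidates
$\alpha$ and $\omega$, put $W_0=\{\alpha\}$ and $U_{m+1}=\{\omega\}$, and let
$\Lambda(\alpha,\omega)$ be the ranking
\[
W_m>U_{m+1}>W_{m-1}>U_m>\dots>W_0>U_1 .
\]
\emph{Layer $j$} is $W_j\cup U_{j+1}$. In both reductions, the only majority
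arcs from a lower layer to a higher one are the arcs $u_o\to w_o$. A majority
path from layer $0$ to layer $m$ then contains some $u_o$ from every clause.

\subsection{Constructive Control by Adding Candidates Cases}

\begin{theorem}\label{addhard}
Constructive control by adding candidates is NP-hard for four and for five
voters, in both winner models. The unlimited version is NP-hard for five and for
six voters in the nonunique-winner model, and for six and for seven voters in
the unique-winner model.
\end{theorem}

\begin{proof}[Limited Case]
We reduce from Vertex Cover, with vertices $U$, edges $E$, and bound $k$. The
registered candidates are $p$ and the edges. The unregistered ones are the
vertices and a set $T$ of candidates $t_{v,e}$ for $v\in e$. The limit is
$k+|E|$. Grouping $T$ by edge or by vertex, let
\[
O_1=p\ab U+\sum_e T_e\ab e,\qquad O_2=\sum_v v\ab T_v+E\ab p .
\]
For four voters and a nonunique winner, use these orders. For four voters and a
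unique winner, omit $E\ab p$. For five voters and a unique winner, keep it and
add the vote $p>U>T>E$.

The heavy arcs are $p\to v\to t_{v,e}\to e$, together with $e\to p$ in the first
election only. In the third election each $e$ still beats $p$. By
Lemma~\ref{few}, success requires a heavy path from $p$ to every $e$. This takes
at least $|E|$ members of $T$ and a vertex cover, which then has size at most
$k$. Conversely, add such a cover and, for each edge, one $t_{v,e}$ with $v$ in
the cover. Then $p$ reaches everyone along heavy arcs, which suffices by the same
lemma. The case of five voters and a nonunique winner follows from the next
reduction.
\end{proof}

\begin{proof}[Unlimited Case, Nonunique Winner, Five Voters]
The registered candidates are $p,s,s',z$ and a candidate $a_x$ for each
variable. The unregistered ones are the literals and all $u_o,w_o$. We use the
orders
\begin{align*}
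O_1&=s\ab s'\ab\Bigl(\sum_x (x+\bar x)\ab a_x\Bigr)+\sum_o u_o\ab w_o,\\
O_2&=\Bigl(\sum_x a_x\Bigr)\ab p\ab s\ab s'
 +\sum_\ell\Bigl(\sum_{o\text{ of }\ell}u_o\Bigr)\ab\bar\ell,
\end{align*}
and the vote $\Lambda(s',z)>X>\bar X>\{a_x:x\in X\}>p>s$. Candidates below the
ladder count as part of layer 0. No candidate is dominated, and the heavy arcs
are exactly
\[
p\to s\to s'\to\ell\to a_x\to p\quad(\ell\in\{x,\bar x\}),\qquad
u_o\to\bar\ell\quad(o\text{ an occurrence of }\ell).
\]

Given a satisfying assignment, add the true literals and, for each clause, the
pair $u_o,w_o$ of one true occurrence. No heavy arc enters the heavy component
of $p$. The chosen pairs form a majority path from $s'$ to $z$, so $p$ reaches
everyone in the tournament. Hence $p$ wins.

Conversely, suppose $p$ wins. It must reach each $a_x$ along heavy arcs, so some
literal of each variable was added. Make one added literal of each variable
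true. Since $p$ reaches $z$ in the tournament, each clause has an occurrence $o$
with $u_o$ added. Let $\ell$ be its literal. No heavy arc enters $u_o$, so $u_o$
must have no heavy path to $p$. Thus $\bar\ell$ was not added, and $\ell$ is
true.
\end{proof}

\begin{proof}[Unlimited Case, Nonunique Winner, Six Voters]
The registered candidates are $p,q,r_1,r_2,r_3$ and the clauses. The literals
and $T$ are unregistered. Let
\begin{align*}
O_1&=q\ab p\ab r_1+r_2\ab r_3\ab\Bigl(\sum_x x\ab\bar x\Bigr),\\
O_2&=p\ab r_1\ab r_2\ab r_3+\sum_x x\ab T_x
 +\Bigl(\sum_x\bar x\ab T_{\bar x}\Bigr)\ab q,\\
O_3&=\Bigl(\sum_c T_c\ab c\Bigr)\ab r_1\ab r_2+X\ab r_3\ab\bar X\ab q\ab p .
\end{align*}
No margin is 6. The arcs of margin 4 are
$p\to r_1\to r_2\to r_3\to\bar x\to q\to p$ and $x\to\bar x$, for $x\in X$. The
heavy arcs also include $r_2\to x$ and $c\to r_1$. The only heavy arcs with head
in $T\cup\Cl$ are $\ell\to t_{\ell,c}\to c$.

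Given a satisfying assignment, add the true literals and their occurrences. Some
negative literal is true, because of $c_m$. So $p$ lies in a source component of
$G_4$, and it reaches everyone in $G_2$. It wins by Lemma~\ref{levels}.

Conversely, suppose $p$ wins. It must reach $q$ in $G_4$, so some $\bar x$ is
present. Each clause then has a heavy path to $p$ through $r_1$, and must be
reachable from $p$ along heavy arcs. So each clause has an added literal. If
both $x$ and $\bar x$ were added, then $x$ would reach $p$ in $G_4$, where no
arc enters $x$. Hence the added literals are consistent and satisfy the formula.
\end{proof}

\begin{proof}[Unlimited Case, Unique Winner]
The registered candidates are $p,r_1,\dots,r_4$ and the clauses. The literals
and $T$ are unregistered. Let
\begin{equation}\label{six}
\begin{aligned}
O_1&=p\ab r_1\ab r_2+r_3\ab r_4\ab\Bigl(\sum_x x\ab\bar x\Bigr)+\sum_c T_c\ab c,\\
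O_2&=p\ab r_1\ab r_2\ab r_3\ab r_4+\sum_\ell \ell\ab T_\ell,\\
O_3&=r_2\ab r_3+r_4\ab\bar X\ab p\ab r_1 .
\end{aligned}
\end{equation}
For seven voters add $r_1>r_2>r_3>r_4>X>\bar X>T>\Cl>p$. Put $\epsilon=n-6$.
The arcs $p\to r_1\to r_2\to r_3\to r_4\to\bar x$ have margin at least 4. The
arcs $r_4\to x\to\bar x\to p$ and $\ell\to t_{\ell,c}\to c$ have margin
$2+\epsilon$. No arc into $p$ or into a positive literal has margin above
$2+\epsilon$.

Given a satisfying assignment, add the true literals and their occurrences. Then
$p$ reaches the $r_i$ and the added negative literals with strength at least 4,
so it defeats them. It has a heavy path to each remaining candidate, and none of
these has a heavy path back. So $p$ wins uniquely.

Conversely, let $p$ be the unique winner of any set containing $\Cl$. Since
$M(c,p)=\epsilon$, defeating $c$ takes a heavy path to $c$. Such a path ends in
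$\ell\to t_{\ell,c}\to c$, so a literal of $c$ is present. If $x$ and $\bar x$
were both present, we would have $P(x,p)\ge2+\epsilon\ge P(p,x)$. So the literals
present are consistent and satisfy the formula.
\end{proof}

\begin{theorem}\label{addeasy}
Constructive control by adding candidates is in P for at most three voters, in
both winner models. The unlimited version is also in P for four voters in both
models, and for five voters in the unique-winner model.
\end{theorem}

\begin{proof}
\emph{At most three voters.} Adding candidates cannot make $p$ undominated or
turn it into a Condorcet winner. This leaves only $n=3$ in the nonunique-winner
model. Reject if a registered candidate dominates $p$, and discard the
unregistered dominators of $p$. Fix $z\in\Top(C)$. If $p$ wins after the
addition, it has a majority path to $z$. Conversely, if we add exactly the
unregistered candidates on such a path, then $p$ reaches everyone and wins. So
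we compute a path from $p$ to $z$ with the fewest unregistered candidates.

\emph{Four voters, nonunique winner.} Start with the set $Q$ of all candidates
in $C\cup D$ that do not dominate $p$. While $p\in Q$, repeatedly remove a
candidate that lies outside the strong component of $p$ in $H[Q]$, or that is
beaten by a member of $C\setminus Q$. If $p$ remains when no removal is
possible, then $Q$ is a source component of $H[C\cup Q]$, and adding $Q\cap D$
succeeds. Conversely, let $K$ be the heavy component of $p$ after some
successful addition. Initially $K\subseteq Q$. As $K$ is strongly connected and
no member of $C\setminus K$ beats a member of $K$, no step removes a member of
$K$. So $p$ remains.

\emph{Four or five voters, unique winner.} Reject if a registered candidate has
a heavy arc to $p$, and discard the unregistered ones that do. For $n=4$ let
$Z=\emptyset$. For $n=5$ try every $Z\subseteq C\setminus\{p\}$ such that all of
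$C\setminus Z$ beats all of $Z$. There are at most $|C|$ such sets, since they
are final segments of the ordered strong components of $G_1[C]$. Let $D_Z$ be
the set of unregistered candidates that beat all of $Z$, and let $R$ be the set
reachable from $p$ in $H[(C\setminus Z)\cup D_Z]$. Accept if
$C\setminus Z\subseteq R$ for some $Z$.

If we accept, then $p\in\Top(C\cup R)\subseteq R$, so $p$ wins $C\cup R$
uniquely by Lemma~\ref{few}(c). Conversely, if $p$ wins $S\supseteq C$ uniquely,
take $Z=C\setminus\Top(S)$. Then $\Top(S)\subseteq(C\setminus Z)\cup D_Z$. The
heavy paths from $p$ to the members of $\Top(S)$ stay inside $\Top(S)$, so we
accept.
\end{proof}

\subsection{Partition of Candidates Cases, Ties Eliminate}

From now on, $F$ is the part of a candidate partition that contains $p$, and $S$
is the other part. Whenever we exhibit a partition without runoff, $S$ holds the
subelection.

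\begin{theorem}\label{tehard}
Under TE, constructive control by partition and by runoff partition of
candidates is NP-hard for five and for six voters, in both winner models.
Partition without runoff is NP-hard for four voters in the nonunique-winner
model.
\end{theorem}

\begin{proof}[Four and Five Voters]
The candidates are the following.
\begin{itemize}
\item The distinguished candidate $p$ and helpers $s,s'$.
\item An opponent $b$ and candidates $h_0,\dots,h_4$.
\item The clauses, the set $T$, and candidates $u_\ell,w_\ell$ for each literal
$\ell$.
\end{itemize}
Let
\begin{align*}
O_1={}&b\ab\Bigl(\sum_x u_x+s\ab s'\ab\Bigl(\sum_c T_c\ab c\Bigr)\Bigr)
 +h_1\ab h_2\ab h_3\ab p\\
&+h_4\ab\Bigl(\sum_x w_x\ab u_{\bar x}+\Bigl(\sum_x w_{\bar x}\Bigr)\ab h_0\Bigr),\\
O_2={}&\bigl(b+(\Cl+h_0)\ab h_1\ab h_2+h_3\ab h_4\bigr)\ab p\ab s\ab s'
 +\sum_\ell u_\ell\ab w_\ell\ab T_\ell .
\end{align*}
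Let $L$ list $u_x>w_x>u_{\bar x}>w_{\bar x}$ for each variable in turn. Election
I has just the four voters of $O_1$ and $O_2$. Elections II and III have one
more vote:
\begin{align*}
\text{II:}\quad&h_2>h_3>h_4>b>s'>L>T>\Cl>h_0>h_1>p>s,\\
\text{III:}\quad&h_2>h_3>h_4>b>p>s>s'>T>\Cl>L>h_0>h_1 .
\end{align*}
We use I and II for partition without runoff in the nonunique-winner model, and
III for the other three problems. Call a set \emph{good} if $p$ wins it (in I
and II) or wins it uniquely (in III).

In all three elections the following arcs are heavy:
\begin{gather*}
h_0\to h_1\to h_2\to h_3\to h_4\to h_0,\qquad p\to s\to s'\to t_{\ell,c}\to c,\\
b\to c\to h_1,\qquad b\to u_x\to w_x\to u_{\bar x}\to w_{\bar x}\to h_0 .
\end{gather*}
Let $B=\{b,h_0,\dots,h_4\}$. Every candidate outside $B$ receives a heavy arc
from $b$ or from $h_4$, and no heavy arc enters $b$. In II and III, $b$ beats
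$h_0$ and $h_2$ beats $b$. So whenever $B\subseteq S$ we have
$B\subseteq\Top(S)$, and Lemma~\ref{few} gives:
\begin{quote}
$(*)$ $b$ wins $S$, and it wins uniquely if and only if it reaches some $h_i$ in
$H[S]$.
\end{quote}

Given a satisfying assignment, let $K$ consist of $p,s,s'$, the clauses, and the
true occurrences. Let $F$ consist of $K$ and the candidates $u_\ell,w_\ell$ of
the false literals. In $H[S]$, the only other candidates that $b$ reaches are
false occurrences and the $u_x,w_x$ of true variables. By $(*)$, nobody advances
from $S$. In election I all margins between $K$ and $F\setminus K$ are 0. In I
and II the arcs $c\to p$ are heavy, so $K$ is a source component of $H[F]$.
Moreover $p$ is undominated in $F$, and in II it lies in $\Top(F)$ because $s'$
beats all of $F\setminus K$. In III, all of $K$ beats all of $F\setminus K$, no
arc of $H[F]$ enters $p$, and $p$ reaches all of $K$ along heavy arcs. In each
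case $F$ is good, and control succeeds.

For the converse, consider any good set $Q$. It contains neither $h_1$ nor
$h_2$, since these dominate $p$ in I and II and have heavy arcs to $p$ in III.
All heavy arcs leaving $\{p,s,s'\}\cup T\cup\Cl$ end in $h_1$ or $h_2$, so $p$
reaches nothing outside this set in $H[Q]$. The arcs
\[
b\to p,\qquad h_i\to p,\qquad u_\ell\to t_{\ell,c},\qquad
w_\ell\to t_{\ell,c},\qquad t_{\ell,c}\to c\to p
\]
are heavy in I and II and have positive margin in III. By Lemma~\ref{few}, any
candidate with a path to $p$ along these arcs within $Q$ must be reachable from
$p$ in $H[Q]$. This has two consequences. First, $Q$ avoids $B$. Second, if
$c\in Q$, then some $t_{\ell,c}$ is in $Q$, because heavy arcs enter $c$ only
from $b$ and $T_c$; and for this $\ell$, neither $u_\ell$ nor $w_\ell$ is in
$Q$.

Now let control succeed. Good sets avoid $B$, so $B\subseteq S$ and $S$ holds a
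subelection. Since $p$ loses any election containing $b$, statement $(*)$ shows
that $b$ reaches no $h_i$ in $H[S]$ and that nobody advances from $S$. Hence $F$
is good. The paths $b\to c\to h_1$ force $\Cl\subseteq F$, so each clause has a
literal $\ell$ with $u_\ell,w_\ell\in S$. Two complementary such literals would
complete a heavy path from $b$ to $h_0$. So these literals are consistent, and
the formula is satisfiable.
\end{proof}

\begin{proof}[Six Voters]
Partition without runoff in the nonunique-winner model is covered by the case of
four voters. For the other three problems, take the election~\eqref{six} and add
candidates $b$ and $y$. Replace $O_1$ by $b\ab(O_1)+y$ and $O_3$ by
$O_3+\Cl\ab y$. Then $b$ ties with $y$ and beats everyone else, and $y$ is
beaten exactly by the clauses.

If the formula is satisfiable, let $F$ be the set that $p$ wins uniquely in the
analysis of~\eqref{six}. Both $b$ and $y$ are unbeaten in $S$, so control
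succeeds. Conversely, $b$ defeats every candidate that it reaches along heavy
arcs, and $p$ is one of them. So success requires $b$ to be eliminated by a tie
in $S$. This forces $y\in S$ and $\Cl\subseteq F$. Now $p$ must win $F$ uniquely,
and the analysis of~\eqref{six} shows that the formula is satisfiable.
\end{proof}

\begin{theorem}\label{teeasy}
Under TE, all four constructive candidate partition problems are in P for at
most three voters. For four voters, runoff partition is in P in both winner
models, and partition without runoff is in P in the unique-winner model.
\end{theorem}

\begin{proof}
Let $n\in\{1,3\}$, or let $n=2$ in the nonunique-winner model. If a candidate
other than $p$ is a Condorcet winner of $C$, control is impossible. Otherwise
take $F=\{p\}$. Anyone advancing from $S$ is a Condorcet winner of $S$, and so
does not beat $p$. For odd $n$ it therefore loses to $p$. Thus control succeeds.

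It remains to treat the three stated problems for $n=4$, which also covers the
remaining cases with $n=2$. By Lemma~\ref{few}(c), a unique winner is a
\emph{root}, meaning an unbeaten candidate that reaches all others along heavy
arcs. Let $R$ be the set reachable from $p$ in $H[C]$ after deleting the
candidates that beat $p$. For $y\in R\setminus\{p\}$, let $R_y$ be the set
reachable from $p$ in $H[R\setminus\{y\}]$. The algorithm tries $F=\{p\}$,
$F=R$, and every $F=R_y$. Since $p$ is the root of each of these sets, a choice
succeeds whenever its complement has no root.

Suppose that all these choices fail. Then $C\setminus\{p\}$ has a root $b$ that
$p$ does not beat, so $b$ is unbeaten in $C$. It follows that $b\notin R$, and
that $b$ is also the root of $C\setminus R$.

Assume that some other partition $(F,S)$ succeeds. Candidate $b$ is not in its
final. In the unique-winner model this is because $b$ would be a winner. With a
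runoff, it is because the final would be $\{p,b\}$, as it was for $F=\{p\}$. Nor
can $b$ share a subelection with $p$. Thus $b\in S$, the set $S$ has no root, and
$p$ is the root of $F$. In particular $F\subseteq R$.

Choose $y\in S$ that $b$ does not reach in $H[S]$. Since $b$ is the root of
$C\setminus R\subseteq S$, we have $y\in R\setminus\{p\}$. Now
$F\subseteq R_y$, so $C\setminus R_y$ is a subset of $S$ containing $b$ and $y$.
It has no root, and the choice $R_y$ succeeds. This is a contradiction.
\end{proof}

\subsection{Partition of Candidates Cases, Ties Promote}

\begin{theorem}\label{tphard}
Under TP, constructive control by partition and by runoff partition of
candidates is NP-hard for four and for five voters, in both winner models.
Runoff partition is NP-hard for three voters in the nonunique-winner model.
\end{theorem}

\begin{proof}[Three Voters]
The candidates are $p$, $d$, and all $u_o,w_o$. We use the vote $\Lambda(p,d)$
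and the order
\[
d\ab p+\sum_x\Bigl(\sum_{o\text{ of }\bar x}u_o\ab w_o\Bigr)\ab
\Bigl(\sum_{o\text{ of }x}u_o\ab w_o\Bigr).
\]
Negative clauses come last, so only the arcs $u_o\to w_o$ lead to higher layers.
For the same reason, $u_{o'}$ dominates $u_o$ whenever $o'$ is an occurrence of
$\bar x$ and $o$ is one of $x$. Let $u^*,w^*$ be the candidates of the single
occurrence in $c_m$. Then $d$ dominates $p$, is itself undominated, and is beaten
only by $w^*$. In turn, $w^*$ is beaten only by $u^*$.

Given a satisfying assignment, choose a true occurrence in each clause. Let $F$
consist of $p$ and the candidates of these occurrences, except $w^*$. There are
no dominations within $F$. Its tournament is strongly connected, since the
ladder gives a path from $p$ through all of $F$ to $u^*$, and $u^*$ beats $p$.
So all of $F$ advances, and only $w^*$ advances from $S$. In the final, $p$ is
undominated and reaches everyone, so it wins.

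Conversely, success requires that $d$ be in $S$ and lose there. As $d$ is
undominated, it lies outside $\Top(S)$, so $\Top(S)=\{w^*\}$. In the final, $p$
must reach $w^*$. Hence each clause has a candidate $u_o$ among the winners of
$F$. No winner dominates another, so these occurrences are consistent and the
formula is satisfiable.
\end{proof}

\begin{proof}[Four and Five Voters]
Besides $p$, and in two variants a helper $f$, there are three kinds of
candidates. Below, $x$ ranges over variables and $c$ over clauses.
\begin{itemize}
\item \emph{Rivals:} $b_x,b'_x$ and $c,h_c,h'_c,d_c$.
\item \emph{Links:} $e_x,g_x$ and the members of $T$.
\item \emph{Free candidates:} $x,\bar x,y_x$.
\end{itemize}
Put $\Gamma_c=d_c\ab T_c\ab c+h_c\ab h'_c$ and
$\Gamma'_c=c\ab h_c\ab h'_c\ab d_c$, and let
\begin{align*}
A_0&=\sum_x b_x\ab b'_x\ab g_x+\sum_{c\text{ negative}}\Gamma_c
 +\sum_{c\text{ positive}}\Gamma'_c,\\
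B_0&=\sum_x e_x\ab b_x\ab b'_x+\sum_{c\text{ positive}}\Gamma_c
 +\sum_{c\text{ negative}}\Gamma'_c,\\
A_1&=\sum_x\bigl(y_x\ab e_x+x\ab(\bar x+T_x)\bigr),\\
B_1&=\sum_x\bigl(g_x\ab x+\bar x\ab(y_x+T_{\bar x})\bigr).
\end{align*}
Each rival occurs in $A_0$ and $B_0$, and each free candidate in $A_1$ and
$B_1$. Each link occurs either in $A_0$ and $B_1$ or in $A_1$ and $B_0$. Let $L$
be the ranking
\[
b'>h'>d>g>X>\bar X>y>e>T>\Cl>h>b ,
\]
where a lowercase letter stands for all candidates written with that letter. Fix
two variables $x_1,x_2$, and let $b'_{x_1}$ be first and $b_{x_1}$ last in $L$.
We use five variants. The one case not listed follows from the three-voter
reduction.

\begin{center}
\small
\begin{tabular}{c|l|l|l|l}
 & Problems & $O_1$ & $O_2$ & Fifth vote\\ \hline
1 & nonunique, both types & $A_0\ab p+A_1$ & $B_0\ab p+B_1$ & none\\
2 & unique, no runoff & $A_0\ab p\ab f+A_1$ & $B_0\ab p+f\ab B_1$ & none\\
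3 & unique, runoff & $A_0\ab p+A_1$ & $B_0+p\ab B_1$ & none\\
4 & unique, both types & $A_0\ab p+A_1$ & $B_0\ab p+B_1$ & $p>L$\\
5 & nonunique, no runoff & $A_0\ab p\ab f+A_1$ & $B_0\ab p+B_1$ & $f>L>p$
\end{tabular}
\end{center}

Apart from arcs at $p$ or $f$, the heavy arcs are $\ell\to t_{\ell,c}$ and
\begin{gather*}
y_x\to e_x\to b_x\to b'_x\to g_x\to x\to\bar x\to y_x
 \quad\text{(the cycle of $x$)},\\
c\to h_c\to h'_c\to d_c\to t_{\ell,c}\to c\quad\text{(the gadget of $c$)}.
\end{gather*}
With four voters there are also the shortcuts $e_x\to b'_x$, $b_x\to g_x$,
$c\to h'_c$, and $h_c\to d_c$. Only rivals dominate rivals. The margins against
$p$ are as follows.
\begin{center}
\begin{tabular}{l|rrrrr}
Variant & 1&2&3&4&5\\ \hline
$M(\text{rival},p)$ & 4&4&2&3&5\\
$M(\text{link},p)$ & 2&2&0&1&3\\
$M(\text{free},p)$ & 0&0&$-2$&$-1$&1
\end{tabular}
\end{center}
The helper $f$ loses to $p$ and to the rivals, and beats the free candidates. In
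variant 5 no heavy arc meets $f$. In variants 1, 4, and 5 no heavy arc leaves
$p$.

Given a satisfying assignment, let $F$ consist of $p$, the false literals, and
$f$ if it exists. In $H[S]$ the cycle of each variable is broken, and what
remains of it is reachable from a free candidate with no entering arc. The
gadget of each clause is reachable from a true literal. So only free candidates
win $S$. By the margins above and Lemma~\ref{few}, $p$ wins any set consisting
of $p$, free candidates, and $f$ if it exists, and it does so uniquely in
variants 2--4. Thus control succeeds.

Conversely, suppose control succeeds. We argue in four steps.

\emph{Step 1: all rivals lie in $S$ and are eliminated there.} In variants 1, 2,
4, and 5, $p$ loses every election containing a rival. In variant 3 the final
contains no rival, by Lemma~\ref{few}(c). A rival in $F$ would lie in the source
component of $p$, and then some rival would advance by Lemma~\ref{few}(b).

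\emph{Step 2: no source component of $H[S]$ contains a rival.} By Step 1 and
Lemma~\ref{few}(b), it is enough to show that all rivals lie in $\Top(S)$ when
$n=5$. Candidate $b'_{x_1}$ beats everyone in $S$ except $e_{x_1}$ and
$b_{x_1}$, and $b'_{x_2}$ beats these two. So $b'_{x_1}\in\Top(S)$. It is beaten
by $b_{x_1}$, which in turn is beaten by all remaining rivals.

\emph{Step 3: $e_x,y_x,g_x\in S$ for every $x$.} Outside variant 3, the final
contains no link. In variants 1, 2, and 5 this follows from the heavy arcs from
the links to $p$. In variant 4, Lemma~\ref{few}(c) forces $p$ to be a Condorcet
winner of the final, and links beat $p$. In variant 3, a link can be in the
final only together with a candidate that beats it, since $p$ must reach it.

In variant 2 it follows that $f\notin S$. Otherwise a winner of $S$, being $f$
or free, would have $f$ and hence the rivals in its source component. So in all
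variants $H[S]$ has only the arcs listed above.

The only heavy arc into $b_x$ comes from $e_x$, so $e_x\in S$ by Step 2, and
$e_x\in\Top(S)$. If $y_x$ were in $F$, then $e_x$ would win $S$. This is
impossible even in variant 3. There $y_x$, the only candidate beating $e_x$,
would be eliminated by $p$, which is unbeaten in $F$. Finally, only rivals have
heavy arcs to $g_x$. If $g_x$ were in $F$, it would reach the final by a bye or
as a winner of $F$ (for $n=5$ it beats $p$, and so lies in $\Top(F)$). This is
impossible in every variant.

\emph{Step 4: the literals in $S$ satisfy the formula.} If $x$ and $\bar x$ were
both in $S$, the cycle of $x$ would be a source component of $H[S]$, against
Step 2. If no literal of $c$ were in $S$, some source component would lie inside
the gadget of $c$. It would contain a rival, because $d_c$ has a heavy arc to
each member of $T_c$. This again contradicts Step 2.
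\end{proof}

\begin{theorem}\label{tpeasy}
Under TP, all four constructive candidate partition problems are in P for at
most two voters. For three voters, partition without runoff is in P in both
winner models, and runoff partition is in P in the unique-winner model.
\end{theorem}

\begin{proof}
For $n\le2$, the undominated candidates of $C$ always reach the final and are
exactly its winners. So the partition is irrelevant.

Let $n=3$. In the unique-winner model, let $Z$ be the set of candidates that
beat $p$. In the nonunique-winner model, let $Z$ be the set of candidates that
$p$ cannot reach by a majority path avoiding the dominators of $p$. In both
cases $Z$ has these properties: every member beats $p$; every dominator of a
member is a member; a successful final avoids $Z$; and $p$ wins $C\setminus Z$
in the required sense. We claim that control is possible exactly when $Z$ is
empty or some candidate $y$ beats all of $Z$.

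If $Z$ is empty, take $S=\emptyset$. If $y$ exists, take $S=Z\cup\{y\}$, from
which only $y$ advances. The final is $C\setminus Z$ without a runoff. With a
runoff it is $\{p,y\}$, and $p$ beats $y$.

Conversely, let control succeed with $Z\ne\emptyset$. Any part $Q$ that meets
$Z$ must hold a subelection, and $\Top(Q)$ must avoid $Z$. Otherwise a member of
$\Top(Q)\cap Z$ that is maximal under domination would advance. Since members of
$Z$ beat $p$, we have $p\notin\Top(Q)$, so $Q$ is not the part containing $p$.
Hence $Z\subseteq S$, and any member of $\Top(S)$ beats all of $Z$.
\end{proof}

\subsection{Adding, Deleting, and Partition of Voters Cases}

With a fixed total number of votes, voter control is solved by trying every
action. We therefore allow any number of votes and take the bound $k$ as the
parameter. The relevant graph problem is \emph{directed minimum label path}.

\begin{description}
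\item[Given] A digraph, possibly with parallel arcs, with a label $\lambda(e)$ on
each arc $e$; distinct nodes $s,t$; and a parameter $k\ge1$.
\item[Question] Is there a path from $s$ to $t$ that uses at most $k$ different
labels?
\end{description}

Such problems are studied in~\cite{FGK10,EK18}. This one is W[SAT]-hard by a
standard translation. Deciding whether a monotone Boolean formula can be
satisfied by making at most $k$ variables true is W[SAT]-complete~\cite{ADF95}.
Replacing variables by labeled arcs, conjunction by series composition, and
disjunction by parallel composition gives an equivalent path instance.

\begin{theorem}\label{voters}
For Schulze voting, consider constructive or destructive control by adding at
most $k$ voters, by deleting at most $k$ voters, or by partition of voters (TE
or TP) with one part of size at most $k$. In both winner models, each of these
eight problems with parameter $k$ is equivalent to directed minimum label path,
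under polynomial-time many-one reductions that increase the parameter at most
linearly. In particular, each is W[SAT]-hard.
\end{theorem}

\begin{proof}[Reduction to Control]
We may assume that the digraph has a path from $s$ to $t$. The chair's bound is
$K=2k$, and we put $\kappa=K+1$. The candidates are the following.
\begin{itemize}
\item Special candidates $a,b,r,y$.
\item The nodes of the digraph, and candidates $e^-,e^+$ for each arc $e$.
\item Blockers $z_0,\dots,z_K$.
\end{itemize}
The disjoint pairs $(r,b)$ and $(e^-,e^+)$ are called \emph{switches}. A vote
ranks a switch \emph{forward} if it prefers the first member, and
\emph{backward} otherwise. It is \emph{neutral} if it ranks all switches forward
or all backward.

Each label $i$ has two \emph{label voters}. They rank the switches of the arcs
labeled $i$ backward and all other switches forward. In the \emph{strict}
version of the construction there is one \emph{extra voter}, who ranks only
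$(r,b)$ backward. The \emph{tied} version has no extra voter. All these voters
rank $y$ first and the blockers next. Let $\theta$ be the least even integer
exceeding their number plus $K$.

To obtain the remaining votes, first build a list $\Pi$ of neutral votes over
the non-blockers whose positive margins $M_0$ are exactly these:
\begin{itemize}
\item $\theta$ on $(a,b)$ and $(y,b)$;
\item $4\theta$ on each switch;
\item $8\theta$ on $(b,s)$ and $(t,a)$, and on $(u,e^-)$ and $(e^+,v)$ for each
arc $e=(u,v)$;
\item $12\theta$ on $(a,x)$ for each $x\notin\{a,b,t\}$.
\end{itemize}
This needs only a small change to McGarvey's method~\cite{McG53}. If $\{x,x'\}$
is not a switch, some vote ranks all switches forward and puts $x$ immediately
above $x'$, because the switches still form a forest when $x$ and $x'$ are
merged. Take this vote together with its reversal in which $x$ and $x'$ are
swapped back. Both are neutral, and together they add 2 to $M_0(x,x')$ only. The
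two votes realizing $r\ab b+\sum_e e^-\ab e^+$ are neutral and add 2 to every
switch. We also pad with opposite neutral votes so that
$|\Pi|\ge20\kappa\theta$.

For each vote of $\Pi$ and each $i\in\{0,\dots,K\}$, the election contains a copy
with $z_i$ inserted immediately below $a$ and the other blockers immediately
above $t$. These copies are neutral. Together they contribute $\kappa M_0$
between non-blockers, and at least $12\kappa\theta$ to each $(a,z_i)$ and
$(z_i,t)$. For a non-blocker $x\notin\{a,t\}$, they contribute
$KM_0(x,t)+M_0(x,a)$ to $(x,z_i)$. The label voters, the extra voter, and the
removal of up to $K$ votes together change any margin by less than $\theta$.

Now remove any set of at most $K$ votes. The only arc of positive margin into
$a$ comes from $t$, and its margin is below $9\kappa\theta$. Since $a$ reaches
every candidate other than $b$ with strength above $11\kappa\theta$, it defeats
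them all. By transitivity, the winners are $\{a\}$, $\{a,b\}$, or $\{b\}$
according as $P(a,b)$ is greater than, equal to, or less than $P(b,a)$.

Let $\tau$ be the margin that every switch would have if the remaining label
voters and extra voter ranked it forward. This is well defined by neutrality,
and $|\tau-4\kappa\theta|<\theta$. All arcs into $b$ other than $(r,b)$ have
margin below $2\kappa\theta$. Hence
\[
P(a,b)=M(r,b)=\begin{cases}\tau-2&\text{if the extra voter is present,}\\
\tau&\text{otherwise.}\end{cases}
\]
If $\rho(i)\in\{0,1,2\}$ voters of label $i$ remain, then
$M(e^-,e^+)=\tau-2\rho(\lambda(e))$. A path from $b$ to $a$ of strength above
$2\kappa\theta$ goes to $s$ and follows the subdivided digraph until it first
meets $t$ or a blocker. That step can only be made from some $e^+$ with $e$
entering $t$. Therefore
\[
P(b,a)=\max_{\pi}\ \min_{e\in\pi}\ \bigl(\tau-2\rho(\lambda(e))\bigr),
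\]
where $\pi$ ranges over the paths from $s$ to $t$. At most $k$ labels can lose
both their voters, so we obtain the following.
\begin{itemize}
\item In a yes-instance, removing the voters of the labels on a suitable path
leaves the winners $\{a,b\}$ in the tied version and $\{b\}$ in the strict
version.
\item In a no-instance, after any $K$ or fewer removals, $a$ wins uniquely in
the tied version and wins in the strict version.
\item With no removals, $a$ wins uniquely in both versions.
\end{itemize}

For deleting voters, take $p=b$ in the constructive case and $p=a$ in the
destructive case. Use the tied version for constructive nonunique and
destructive unique control, and the strict version for the other two. For adding
voters, use the same elections and offer the reversed label votes as the
unregistered votes. Adding one of these has the same effect on margins as
deleting its original.

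For partition, use the tied version under TE and the strict version under TP.
Take $p=y$ in the constructive case and $p=a$ in the destructive case. In a
yes-instance, let $V_2$ consist of the voters of the labels on the path. Only
$y$ advances from $V_2$. From $V_1$, nobody advances under TE and only $b$ under
TP. Since $y$ beats $b$, it wins the final uniquely.

In a no-instance, $a$ advances from $V_1$ and $t$ does not. Suppose $V_2$ is
nonempty. Each voter ranks at most one of the $K+1$ blockers below $t$, so some
blocker dominates $t$ in $V_2$. Thus $t$ misses the final, and $a$ is its
Condorcet winner. If $V_2$ is empty, the final is $\{a\}$ under TE and the whole
election under TP. In every case $a$ wins uniquely, so control fails.
\end{proof}

\begin{proof}[Reduction from Control]
We may assume that $k$ is at most the number of votes on which the chair can
act. Number these votes and append $k$ dummy indices that have no effect, for a
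total of $N$ indices. An action is now a set of exactly $k$ indices.

Testing whether an action succeeds is in NL (compare~\cite{CLP18}). Indeed,
margins can be computed in logarithmic space. Being a winner or a unique winner
is expressed by reachability and nonreachability tests in the graphs $G_w$, and
a two-round election nests such tests twice. Since NL is closed under
complement~\cite{Imm88,Sze88}, all of this can be done in NL. Fix the control
instance in the input of such a machine, leaving only the characteristic vector
of the action open. Its configuration graph has polynomial size. Each arc is
either always available, or requires one index to be selected, or requires one
index to be unselected. The action succeeds exactly when available arcs lead
from the start configuration to the accepting one.

As labels take the pairs $(i,j)$ with $0\le i<j\le N+1$. Replace an arc that
requires $h$ to be selected by parallel arcs with all labels $(h,j)$. Replace
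one that requires $h$ to be unselected by parallel arcs with all labels $(i,j)$
such that $i<h<j$. Replace each unconditional arc by parallel arcs with all
labels. In front of this graph place nodes $[q,i]$ for $0\le q\le k+1$ and
$0\le i\le N+1$, with an arc $[q,i]\to[q+1,j]$ labeled $(i,j)$ whenever
$q\le k$ and $i<j$. The source is $[0,0]$, the node $[k+1,N+1]$ is identified
with the start configuration, and the target is the accepting configuration. We
allow $k+1$ labels.

A path through the new nodes chooses a sequence $0<i_1<\dots<i_k<N+1$ and uses
up all $k+1$ labels on its consecutive pairs. These labels permit exactly the
arcs available under the action $\{i_1,\dots,i_k\}$. So the two instances are
equivalent.
\end{proof}

\end{document}
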